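\documentclass{amsart}

\usepackage{amsfonts,amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\A}{{\mathcal A}}
\newcommand{\Lt}{{\mathcal L}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Sg}{{\mathcal S}_g}
\newcommand{\Sl}{{\mathcal S}_l}

\begin{document}

\title[Short proofs for extremal solutions of the $M$-tensor equation]{Short proofs of existence and convergence for the extremal nonnegative solutions of the $M$-tensor equation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\subjclass{Primary 65F10; Secondary 15A69, 65H10}

\keywords{$Z$-tensor; $M$-tensor; Extremal nonnegative solution; Tensor splitting; Monotone iteration; Linear convergence.}

\begin{abstract}
A tensor equation with a nonsingular $M$-tensor and a nonnegative right side has a minimal and a maximal nonnegative solution. Guo showed that splitting iterations with suitable starting vectors converge monotonically to these solutions, and that the convergence is linear under further conditions. We give simpler proofs. The two existence and convergence statements come from one argument on a box, together with a one-line comparison. The rate comes from a midpoint argument: if $p$ steps halve the error once, then H\"older's inequality shows that $p$ steps halve it ever after. This needs no Jacobian matrix, no reduced equation and none of Guo's four structural conditions. For the rate at the maximal solution we assume, as Guo does, that some iterate has the same zero pattern as that solution. His extensions of the existence results to feasible problems with a $Z$-tensor (minimal solution) or a signed right side (maximal solution) are included.
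\end{abstract}

\maketitle

\section{Introduction}
\label{sec1}

The subject of this paper is the equation
\begin{equation}\label{Teq}
\A x^{m-1}=b,
\end{equation}
in which $b\in\R^n$ and $\A=(a_{i_1i_2\ldots i_m})$ is a real tensor of order $m\ge 2$ and dimension $n$. For $y\in\R^n$, the vector $\A y^{m-1}$ is given by
$$
(\A y^{m-1})_i=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\ldots i_m}y_{i_2}\cdots y_{i_m},
$$
and $y^{[r]}$ stands for the vector of powers $y_i^r$. Inequalities, strict or not, are read elementwise. The support of $y$ is the set of indices $i$ with $y_i\ne 0$. Subscripts on the letter $x$ count iterations, and the elements of $x_k$ are written $(x_k)_i$.

\begin{definition}\cite{DQW13}
We call $\A$ a $Z$-tensor if $a_{i_1\ldots i_m}\le 0$ whenever the indices are not all equal. We call it a nonsingular $M$-tensor if $\A=s{\mathcal I}-{\mathcal B}$, where ${\mathcal I}$ is the identity tensor, ${\mathcal B}\ge 0$, and $s$ exceeds the spectral radius of ${\mathcal B}$.
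\end{definition}

We use only the standard equivalent form of this definition \cite{DQW13}: the nonsingular $M$-tensors are the $Z$-tensors for which some $y>0$ has $\A y^{m-1}>0$. For such a tensor and any $b$, a large multiple $x_0$ of $y$ satisfies
\begin{equation}\label{start}
x_0>0,\qquad \A x_0^{m-1}>0,\qquad \A x_0^{m-1}\ge b.
\end{equation}

The methods under study are the splitting iterations of \cite{Guo22,LLV18}. Throughout, we fix a splitting
$$
\A x^{m-1}=Px^{[m-1]}-\Lt x^{m-1}\qquad (x\in\R^n),
$$
where $\Lt$ is a nonnegative tensor and $P$ is a nonsingular $M$-matrix, that is, a matrix with nonpositive off-diagonal elements and $P^{-1}\ge 0$. Every $Z$-tensor has such a splitting, since $P$ may be a large multiple of the identity. The iteration is
\begin{equation}\label{iter}
Px_{k+1}^{[m-1]}=\Lt x_k^{m-1}+b,\qquad x_{k+1}\ge 0.
\end{equation}

Equation \eqref{Teq} can have many nonnegative solutions. One of them is called minimal if it lies below all the others, and maximal if it lies above them. Existence of the minimal solution is due to Luo, Qi and Xiu \cite{LQX17}, and existence of the maximal one to Li, Guan and Wang \cite{LGW18}. Guo \cite{Guo22} proved both results anew by showing that \eqref{iter} converges monotonically to these solutions. To obtain a linear rate, he passes to a lower-dimensional equation, semi-symmetrizes the tensor, and bounds the spectral radius of a Jacobian matrix. The bound is proved separately under each of four sufficient conditions, with the help of comparison theorems for different splittings.

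Our purpose is to shorten these proofs. The main new step is the midpoint argument for the rate, which treats all splittings at once and makes the four conditions unnecessary when $b\ge 0$.

Several ingredients have a history. Monotone iteration between a lower and an upper solution goes back to Kantorovich (see \cite[Section 13.2]{OR70}) and is also the basis of \cite{Guo22}. Looking at the largest ratio of the elements of two vectors is a classical device for positive operators \cite{K64}. Concavity is a well-known source of geometric convergence \cite{Du90,PC21}; for instance, \cite{PC21} treats concave maps whose values are all positive. Log-convexity of sums of monomials is classical as well \cite{Ki61}. Lins \cite{Lins22} proves linear convergence for order-preserving, homogeneous, analytic maps with this convexity, provided the normalized iterates converge to a positive eigenvector. He also obtains a $p$-step estimate like ours for piecewise affine nonexpansive maps. Finally, \cite[Theorem 2.10]{LGX20} shows, by repeated Schur complements, that the Jacobian of \eqref{Teq} at a positive solution is a nonsingular $M$-matrix when $\A$ is a nonsingular $M$-tensor and $b\ge 0$. Combined with the theory of regular splittings, this offers another, longer way to remove the four conditions in that case. None of these results is used in our proofs.

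Section \ref{sec2} deals with existence and monotone convergence. Section \ref{sec3} deals with the rate, and then compares our statements with those in \cite{Guo22}. Section \ref{sec4} concludes the paper.

\section{Existence of the extremal solutions}
\label{sec2}

Put
$$
\Sg=\{x\ge 0 \ | \ \A x^{m-1}\ge b\},\qquad \Sl=\{x\ge 0 \ | \ \A x^{m-1}\le b\},
$$
so that $\Sg\cap\Sl$ is the set of nonnegative solutions. The map
$$
F(x)=P^{-1}(\Lt x^{m-1}+b)
$$
preserves the order of nonnegative vectors, and
\begin{equation}\label{resid}
x^{[m-1]}-F(x)=P^{-1}(\A x^{m-1}-b).
\end{equation}
Iteration \eqref{iter} reads $x_{k+1}=\phi(x_k)$, where $\phi(x)=F(x)^{[1/(m-1)]}$ is defined whenever $F(x)\ge 0$.

The following theorem collects Theorems 1, 5, 9 and 12 of \cite{Guo22}. The delicate point is to bound all of $\Sl$ by a single vector. In \cite{LGW18} this is done by compactness and a minimax formula for the spectral radius. In \cite{Guo22} it is done by running the iteration again for an auxiliary equation with a positive right side, whose positive solution is known to be unique \cite{DW16}. Here inequality \eqref{ratio} does it directly, and the usual monotone argument then serves for both solutions.

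\begin{thm}\label{thmexist}
\leavevmode
\begin{enumerate}
\item Let $\A$ be a $Z$-tensor, $b\ge 0$ and $\Sg\ne\emptyset$. With $x_0=0$, the sequence \eqref{iter} is well defined and increases to the least element $x_{\min}$ of $\Sg$, which is the minimal nonnegative solution of \eqref{Teq}.
\item Let $\A$ be a nonsingular $M$-tensor, $b\in\R^n$ and $\Sl\ne\emptyset$. With any $x_0$ satisfying \eqref{start}, the sequence \eqref{iter} is well defined and decreases to the greatest element $x_{\max}$ of $\Sl$, which is the maximal nonnegative solution of \eqref{Teq}.
\end{enumerate}
\end{thm}

\begin{proof}
Suppose that $u\in\Sl$, $v\in\Sg$ and $u\le v$. For $u\le x\le v$, identity \eqref{resid} and $P^{-1}\ge 0$ give
$$
0\le u^{[m-1]}\le F(u)\le F(x)\le F(v)\le v^{[m-1]}.
$$
So $\phi$ is a continuous order-preserving map of the box $[u,v]$ into itself. Hence the iterates of $u$ increase, the iterates of $v$ decrease, and each sequence converges to a fixed point in the box. By \eqref{resid}, fixed points are solutions of \eqref{Teq}.

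For (1), take $u=0$ and any $v\in\Sg$.

For (2), take $v=x_0$ and any $u\in\Sl$. To check that $u\le v$, let $t=u_i/v_i$ be the largest of the ratios $u_j/v_j$. Then $0\le u\le tv$, with equality in position $i$. As $\A$ is a $Z$-tensor,
\begin{equation}\label{ratio}
t^{m-1}(\A v^{m-1})_i\le(\A u^{m-1})_i\le b_i\le(\A v^{m-1})_i .
\end{equation}
The last term is positive, so $t\le 1$.

In each case the sequence does not depend on the arbitrary corner of the box. Its limit is therefore a nonnegative solution lying below all of $\Sg$ in (1), and above all of $\Sl$ in (2).
\end{proof}

The uniqueness theorem of \cite{DW16} is now a consequence.

\begin{cor}
If $\A$ is a nonsingular $M$-tensor and $b\ge 0$, then both $x_{\min}$ and $x_{\max}$ exist. If moreover $b>0$, then $x_{\min}=x_{\max}>0$.
\end{cor}

\begin{proof}
The set $\Sl$ contains $0$, and $\Sg$ contains every vector satisfying \eqref{start}. Let $b>0$. Then $x_{\min}>0$, since $(x_{\min})_i=0$ would give $b_i=(\A x_{\min}^{m-1})_i\le 0$. So $x_0=x_{\min}$ satisfies \eqref{start}, and the resulting constant sequence has limit $x_{\max}$.
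\end{proof}

\section{Linear convergence of the iterative methods}
\label{sec3}

Let $x_*$ denote the limit in either part of Theorem \ref{thmexist}. We measure the error through $(m-1)$st powers when the sequence increases, and through logarithms when it decreases. The hypothesis $P^{-1}b\ge 0$ below is automatic if $b\ge 0$, and the hypothesis on the support holds with $k_0=0$ if $x_{\max}>0$.

\begin{thm}\label{thmrate}
Assume one of the following.
\begin{enumerate}
\item The hypotheses of Theorem \ref{thmexist}(1) hold. In this case put $k_0=0$ and $e_k=x_*^{[m-1]}-x_k^{[m-1]}$.
\item The hypotheses of Theorem \ref{thmexist}(2) hold, $P^{-1}b\ge 0$, and some iterate $x_{k_0}$ has the same support as $x_*$. In this case put $(e_k)_i=\log (x_k)_i-\log (x_*)_i$ for $i$ in that support.
\end{enumerate}
Then there is an integer $p\ge 1$ such that
\begin{equation}\label{halve}
0\le e_{k+p}\le\tfrac12 e_k\qquad\text{for all } k\ge k_0 .
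\end{equation}
In particular, the convergence is linear: $\|x_k-x_*\|=O(2^{-k/p})$.
\end{thm}

\begin{proof}
For $y,z\ge 0$, define two midpoints by
$$
\alpha(y,z)_i=\left(\frac{y_i^{m-1}+z_i^{m-1}}{2}\right)^{1/(m-1)},\qquad
\gamma(y,z)_i=\sqrt{y_iz_i}.
$$
Each element of $F(y)$ is a nonnegative combination of the monomials $w(y)=1$ and $w(y)=y_{i_2}\cdots y_{i_m}$. These satisfy
$$
w(\alpha(y,z))\ge\tfrac12\bigl(w(y)+w(z)\bigr),\qquad w(\gamma(y,z))=\sqrt{w(y)w(z)},
$$
the former by H\"older's inequality
$\prod_{j=2}^m y_{i_j}+\prod_{j=2}^m z_{i_j}\le\prod_{j=2}^m(y_{i_j}^{m-1}+z_{i_j}^{m-1})^{1/(m-1)}$.
Sum over the monomials, using the Cauchy--Schwarz inequality for $\gamma$, and take $(m-1)$st roots. The result is
\begin{equation}\label{mid}
\phi(\alpha(y,z))\ge\alpha(\phi(y),\phi(z)),\qquad
\phi(\gamma(y,z))\le\gamma(\phi(y),\phi(z)).
\end{equation}

We have $e_k\ge 0$ by monotonicity. The inequality $e_{k+p}\le\frac12e_k$ says precisely that
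\begin{equation}\label{half}
x_{k+p}\ge\alpha(x_k,x_*)\ \text{ in case (1)},\qquad
x_{k+p}\le\gamma(x_k,x_*)\ \text{ in case (2)}.
\end{equation}
It holds for $k=k_0$ and some $p\ge 1$, because every element of $e_k$ decreases to $0$. If it holds for $k$, we apply the order-preserving map $\phi$ to \eqref{half}; by \eqref{mid} and $\phi(x_*)=x_*$, it holds for $k+1$. This proves \eqref{halve}, so $e_k=O(2^{-k/p})$.

Finally, $x_k-x_*$ vanishes off the support of $x_*$ for $k\ge k_0$. On the support it is $O(\|e_k\|)$, since $t^{m-1}$ and $\log t$ have positive derivatives for $t>0$.
\end{proof}

This completes the proofs of the main results. The rest of the section checks them against the finer points of \cite{Guo22}. First, the proofs there show that the Jacobian of the iteration map has spectral radius less than $1$. The same midpoint argument yields this too.

\begin{cor}\label{corjac}
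Under the hypotheses of Theorem \ref{thmrate}, let $x_*$ have support $J\ne\emptyset$. Then $\phi$ maps the nonnegative vectors with support $J$ smoothly into themselves, and the Jacobian $G$ of this restriction at $x_*$ has spectral radius less than $1$.
\end{cor}

\begin{proof}
As $F$ has nonnegative coefficients, the support of $\phi(y)$ depends only on the support of $y$. This gives the first assertion, and $G\ge 0$ because $\phi$ preserves order.

Put $c(s)=(1-s)^{1/(m-1)}x_*$ in case (1) and $c(s)=2^sx_*$ in case (2). Then $c(s/2)$ is the corresponding midpoint of $c(s)$ and $x_*$. The iterates of $c(1)$ tend to $x_*$ by Theorem \ref{thmexist}: in case (1) we have $c(1)=0$, and in case (2) we have $x_*\le c(1)\le 2x_0$, where $2x_0$ satisfies \eqref{start}. So for some $q\ge 1$ and $s=1$,
$$
\phi^q(c(s))\ge c(s/2)\ \text{ in case (1)},\qquad \phi^q(c(s))\le c(s/2)\ \text{ in case (2)}.
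$$
By monotonicity, \eqref{mid} also holds for $\phi^q$, and it carries these inequalities from $s$ to $s/2$. Subtract $x_*$, divide by $s$ and let $s=2^{-j}\to 0$. In both cases we get $G^q(x_*)_J\le\frac12(x_*)_J$. Thus $G^q$ has norm at most $\frac12$ in the maximum norm weighted by $(x_*)_J$.
\end{proof}

\begin{remark}\label{remred}
Theorems 11 and 15 of \cite{Guo22} assume $b\ge 0$ and are phrased in terms of a reduced equation, which we can recover as follows. The supports of the $x_k$ are nested, and each determines the next. So they are constant from the first index $k_0\le n$ at which $x_{k_0}$ and $x_{k_0+1}$ have the same support $J$. If $b\ne 0$, then $x_k\ne 0$ for $k\ge 1$; hence $k_0\ge 1$ for the increasing sequence and $k_0\le n-1$ for the decreasing one. The support of $x_*$ is contained in $J$, and equals $J$ for the increasing sequence.

For $i\notin J$ and $k\ge k_0$, row $i$ of \eqref{iter} has only nonpositive terms on the left and nonnegative terms on the right. All of them must vanish. Thus $b_i=0$, and $(\A y^{m-1})_i=0$ for every $y$ supported in $J$. Let $\A_J$ be the subtensor with all indices in $J$. The nonnegative solutions of $\A_Jy^{m-1}=b_J$, padded with zeros, are then exactly the nonnegative solutions of \eqref{Teq} supported in $J$. So $(x_*)_J$ is the corresponding extremal solution of this reduced equation, and for $k\ge k_0$ the rows of \eqref{iter} indexed by $J$ form its splitting iteration.

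In particular, the assumption $(x_{\max})_J>0$ in \cite[Theorem 15]{Guo22} is our hypothesis on the support. The rate assertions of \cite[Theorems 11 and 15]{Guo22} are therefore contained in Theorem \ref{thmrate}, and their four conditions can be deleted.
\end{remark}

\begin{remark}\label{remsigned}
Theorem 14 of \cite{Guo22} allows a signed $b$ and assumes $x_{\max}>0$. Theorem \ref{thmrate}(2) covers it whenever $P^{-1}b\ge 0$, and so under its first condition, $P^{-1}b>0$.

Its third condition says that the diagonal part $D$ of $P$ consists of the elements $a_{i\ldots i}$, and that row $i$ of $Dx^{[m-1]}-\A x^{m-1}$ involves only unknowns of index less than $i$, for all $i$ (or greater than $i$, for all $i$). In this case the iteration terminates, whatever the signs in $b$. Indeed,
$$
Dx^{[m-1]}-\A x^{m-1}=(D-P)x^{[m-1]}+\Lt x^{m-1},
$$
and the two summands have nonnegative coefficients, so both have that triangular form. Write \eqref{iter} as $Dx_{k+1}^{[m-1]}=(D-P)x_{k+1}^{[m-1]}+\Lt x_k^{m-1}+b$. In the lower triangular case, induction on $i$ shows that $(x_k)_i$ is constant for $k\ge i$, whence $x_n=x_{\max}$. The upper triangular case is symmetric.

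Its second condition amounts to irreducibility of $F'(x_{\max})$, and its fourth restricts only the rows with $b_i=0$. These two need a sign hypothesis such as $P^{-1}b\ge 0$. The proof in \cite{Guo22} refers to an argument that uses $b\ge 0$, and the next example shows that the conclusion can fail for signed $b$.
\end{remark}

\begin{example}\label{exsub}
Let $m=3$, $n=2$, and consider the system
$$
2y_1^2-3y_1y_2=-1,\qquad 2y_2^2-y_1y_2=1 .
$$
The vector $x_0=[5,3]^T$ has $\A x_0^2=[5,3]^T$, so $\A$ is a nonsingular $M$-tensor and \eqref{start} holds. Adding the equations gives $2(y_1-y_2)^2=0$, so $x_{\max}=[1,1]^T$. Take $P=2I$. Then $F'(x_{\max})$ is a positive matrix and $b$ has no zero element, so the second and fourth conditions both hold.

Let $r_k=(x_k)_1(x_k)_2$. The iteration gives $4r_{k+1}^2=(3r_k-1)(r_k+1)$, that is,
$$
4(r_{k+1}+1)(r_{k+1}-1)=(3r_k+5)(r_k-1).
$$
Since $r_0=15$ and $r_k\to 1$, we have $r_k>1$ for all $k$ and $(r_{k+1}-1)/(r_k-1)\to 1$. The convergence is not linear. In particular, the hypothesis $P^{-1}b\ge 0$ cannot be omitted from Theorem \ref{thmrate}(2).
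\end{example}

\section{Conclusion}
\label{sec4}

Existence of the extremal solutions, and monotone convergence to them, follow from an invariant box and the comparison \eqref{ratio}. For a nonnegative right side, the linear rate follows from the midpoint inequalities \eqref{mid} and an induction of one line. At the minimal solution of a $Z$-tensor equation this requires only feasibility. At the maximal solution of a nonsingular $M$-tensor equation it requires that some iterate has the support of the limit. We make no claim about the rate when an element of the decreasing sequence tends to zero without reaching it, a case that is also excluded in \cite{Guo22}.

\begin{thebibliography}{99}

\bibitem{DQW13}
W. Ding, L. Qi and Y. Wei, \emph{$\mathcal M$-tensors and nonsingular $\mathcal M$-tensors}, Linear Algebra Appl. 439 (2013), 3264--3278.

\bibitem{DW16}
W. Ding and Y. Wei, \emph{Solving multi-linear systems with $\mathcal M$-tensors}, J. Sci. Comput. 68 (2016), 689--715.

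\bibitem{Du90}
Y. Du, \emph{Fixed points of increasing operators in ordered Banach spaces and applications}, Appl. Anal. 38 (1990), 1--20.

\bibitem{Guo22}
C.-H. Guo, \emph{Computing the extremal nonnegative solutions of the $M$-tensor equation with a nonnegative right side vector}, arXiv:2210.15171 (2022). Theorem numbers refer to this preprint.

\bibitem{Ki61}
J. F. C. Kingman, \emph{A convexity property of positive matrices}, Quart. J. Math. Oxford Ser. (2) 12 (1961), 283--284.

\bibitem{K64}
M. A. Krasnosel'skii, \emph{Positive Solutions of Operator Equations}, Noordhoff, Groningen, 1964.

\bibitem{LGW18}
D.-H. Li, H.-B. Guan and X.-Z. Wang, \emph{Finding a nonnegative solution to an M-tensor equation}, arXiv:1811.11343 (2018).

\bibitem{LGX20}
D.-H. Li, H.-B. Guan and J.-F. Xu, \emph{Inexact Newton method for M-tensor equations}, arXiv:2007.13324 (2020).

\bibitem{Lins22}
B. Lins, \emph{Convergence of iterates in nonlinear Perron--Frobenius theory}, arXiv:2207.14098 (2022).

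\bibitem{LLV18}
D. Liu, W. Li and S.-W. Vong, \emph{The tensor splitting with application to solve multi-linear systems}, J. Comput. Appl. Math. 330 (2018), 75--94.

\bibitem{LQX17}
Z. Luo, L. Qi and N. Xiu, \emph{The sparsest solutions to $Z$-tensor complementarity problems}, Optim. Lett. 11 (2017), 471--482.

\bibitem{OR70}
J. M. Ortega and W. C. Rheinboldt, \emph{Iterative Solution of Nonlinear Equations in Several Variables}, Academic Press, New York, 1970.

\bibitem{PC21}
T. Piotrowski and R. L. G. Cavalcante, \emph{The fixed point iteration of positive concave mappings converges geometrically if a fixed point exists: implications to wireless systems}, arXiv:2110.11055 (2021).

\end{thebibliography}

\end{document}
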